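# The Strength of Weak Exploration in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the best action is separated from the others by a margin, some model classes admit contextual bandit algorithms with logarithmic regret, while others force regret of order $\sqrt T$. We prove that no polynomial rate lies in between. For every class of reward predictors, the minimax regret over i.i.d. context distributions is polylogarithmic, $\sqrt T$ up to a logarithmic factor, or linear. The reason is that exploration can be boosted: an algorithm that makes fewer than $\sqrt T/200$ mistakes at a single horizon $T\ge 2500$ can be converted into one with polylogarithmic regret at every horizon. Given a regression oracle, the conversion is black-box and efficient. For parametric classes whose members satisfy the margin condition, we also identify the exact obstruction to polylogarithmic regret, and show that a least-squares oracle attains such regret whenever any algorithm can.

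## 1 Introduction

In a contextual bandit problem, a learner sees a context, picks an action, and observes the reward of that action only. We ask when exploration in this problem can be made almost free, and whether a general-purpose algorithm can make it so.

Foster et al. (2018) approached this question through confidence bounds computed with a regression oracle. Their RegCB algorithms have logarithmic regret under a Massart margin condition, provided that a disagreement coefficient or a moment parameter is bounded. They also gave an instance on which confidence bounds fail badly. Later work dispensed with confidence bounds and obtained the optimal worst-case rate of $\sqrt T$ from regression alone (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022).

The most complete account of rates below $\sqrt T$ is due to Foster et al. (2021). They show that the star number of a *policy* class decides whether logarithmic regret is possible, in the worst case over reward models inducing that class. For a *given* reward model, their upper and lower bounds use different variants of the star number. The known sufficient conditions are in fact not necessary: we will see that the bad instance for RegCB is easy. So it was unclear which models admit logarithmic regret, whether rates such as $T^{1/3}$ occur, and whether regression oracles reach logarithmic regret whenever it is attainable.

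We address these questions by showing that a small advantage over $\sqrt T$ can be amplified, much as weak learning is amplified by boosting (Schapire, 1990). An algorithm that beats $\sqrt T$ cannot afford to test every context, so it must know which contexts deserve a test. In Section 3 we extract this knowledge by running the algorithm on artificial problems, and use it to locate the mistakes of any given policy.

In Section 4 we prove three results.

- **A trichotomy.** For every class, the minimax regret under a margin is polylogarithmic, $\tilde\Theta(\sqrt T)$, or linear. No capacity, convexity or product structure is assumed.
- **Efficient boosting.** Any algorithm that beats $\sqrt T$ by a sufficient constant factor at one horizon, together with any regression procedure with a parametric rate, yields an efficient algorithm with polylogarithmic regret.
- **A characterization.** For parametric classes whose members satisfy the margin condition, the only obstruction is a configuration that we call a *silent star*. In its absence a least-squares oracle suffices, even for non-convex and non-product classes.

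## 2 Preliminaries

Contexts lie in a space $\mathcal X$, and actions lie in $\mathcal A=\{1,\dots,K\}$. In each round $t=1,\dots,T$, a pair $(x_t,r_t)\in\mathcal X\times[0,1]^K$ is drawn independently from an unknown distribution with context marginal $D$. The learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. An algorithm maps the history and the current context to a distribution over actions. We are given a class $\mathcal F$ of predictors $f:\mathcal X\times\mathcal A\to[0,1]$, and write $\pi_f(x)=\arg\max_a f(x,a)$.

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies $\mathbb E[r(a)\mid x]=f^\star(x,a)$ for all $x$ and $a$.

We say that $f$ has *margin* $\gamma$ at $x$ if $f(x,\pi_f(x))\ge f(x,a)+\gamma$ for all $a\ne\pi_f(x)$. Fix $\gamma\in(0,1]$. Let $\pi^\star=\pi_{f^\star}$, and let $\mathcal X^\star$ be the set of contexts where $f^\star$ has margin $\gamma$.

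**Assumption 2 (Massart condition).** $D(\mathcal X^\star)=1$.

An *instance* is a distribution satisfying both assumptions. We measure performance by
$$\mathrm{Mis}_T=\sum_{t=1}^T\mathbf 1\{a_t\neq\pi^\star(x_t)\}.$$
The expected regret against $\pi^\star$ lies between $\gamma\,\mathbb E\,\mathrm{Mis}_T$ and $\mathbb E\,\mathrm{Mis}_T$, so the two have the same rate in $T$. The minimax value is
$$M_\gamma(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Mis}_T,$$
where the algorithm may depend on $\mathcal F$, $\gamma$ and $T$.

**Definition 1 (Weak explorer).** Fix a conditional law of $r$ given $x$ with mean $f^\star$, and an integer $N\ge50$. An algorithm is a *weak explorer of order $N$* for this law if, for every context distribution on $\mathcal X^\star$, it makes at most $N/100$ mistakes in expectation during $N^2$ rounds.

**Regression oracles.** We use two kinds of oracle. Below, an *example* is a triple $(x,a,r(a))$, and $\|\cdot\|$ is the $L_2$ norm under the law of $(x,a)$.

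A *statistical oracle* with constant $C$ receives $n\le T$ i.i.d. examples, with any law of $(x,a)$. It returns a predictor $\hat f$, not necessarily in $\mathcal F$, such that $\|\hat f-f^\star\|^2\le C/n$ with probability at least $1-T^{-2}$.

The *least-squares oracle* of Foster et al. (2018) minimizes a weighted squared loss over $\mathcal F$. Write $R(f)=\sum_{i\le n}(f(x_i,a_i)-r_i(a_i))^2$. When using this oracle, we let $C$ be a number such that, for any such sample and with probability at least $1-T^{-2}$,
$$n\|f-f^\star\|^2\le 2\big(R(f)-R(f^\star)\big)+C\qquad\text{for all }f\in\mathcal F.\tag{1}$$
One can take $C=O(\log(|\mathcal F|T))$ for finite classes, and $C=O(d\log T)$ for classes of pseudo-dimension $d\ge1$ (Györfi et al., 2002, Theorem 11.4). By (1), least squares is a statistical oracle.

**Conventions.** We take $T\ge64$ and $C\ge\ln T$, and assume that all sets and selections below are measurable. The learner attaches to each context an independent uniform *tag* $\xi\in[0,1]$. The sets and policies that it constructs may depend on the tag, while rewards, oracles and weak explorers ignore it. We keep writing $x$ and $D$ for tagged contexts and their law. The *error* of a policy $\pi$ is $D(\pi\ne\pi^\star)$.

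## 3 Algorithms

Our algorithm repeatedly halves the error of a policy $\pi$. If the error is $\varepsilon$, uniform exploration needs about $1/\varepsilon$ costly rounds to meet one mistake. We instead find a set of mass $O(\varepsilon)$ that contains most of the mistakes, and explore there.

Playing $\pi$ itself is cheap, so we first learn an estimate $v(x)$ of $f^\star(x,\pi(x))$. Given a tolerance $\eta_0$, we call $x\in\mathcal X^\star$:

- *audited* if $|v(x)-f^\star(x,\pi(x))|\le\eta_0$;
- *clean* if it is audited and $\pi(x)=\pi^\star(x)$;
- *hidden* if it is audited and $\pi(x)\ne\pi^\star(x)$.

The main component discards most contexts while keeping the hidden ones.

**Definition 2 (Filter).** A *filter* with parameters $(\eta_0,\rho,n_0)$, where $\rho\le1$, receives $\pi$, $v$ and $n_0$ i.i.d. examples with $x\sim P$ and uniform actions. It returns a set $S$ of contexts with the following guarantee. Suppose that $P$ is supported on $\mathcal X^\star$, that $P\ge D/2$ as measures on untagged contexts, and that $P(\text{clean})\ge1-\rho$. Then, with probability at least $1-2T^{-2}$,
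$$P(S)\le\tfrac14\qquad\text{and}\qquad P(\text{hidden}\setminus S)\le T^{-2}.$$

To *collect $n$ examples from $U$* means to play uniformly on contexts in $U$, and to play $\pi$ elsewhere, until $n$ contexts in $U$ have arrived. The algorithm halts when round $T$ is reached.

> **Algorithm 1 (BoostCB).**
>
> **Input:** margin $\gamma$, a statistical oracle, and a filter with parameters $(\eta_0,\rho,n_0)$.
>
> Start from any policy $\pi$. For $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon\ge1/T$, run the following epoch.
>
> 1. **Audit.** Play $\pi$ for $\lceil8C/(\eta_0^2\varepsilon)\rceil$ rounds. Fit $\hat f$ to these examples and set $v(x)=\hat f(x,\pi(x))$.
> 2. **Locate.** Let $U_0$ contain all contexts. For $k=0,1,\dots$, as long as $2^{-k}\ge2\varepsilon/\rho$, collect $n_0$ examples from $U_k$, let $S_k$ be the output of the filter, and set
> $$U_{k+1}=(U_k\cap S_k)\cup\{\xi\le2^{-k-1}\}.$$
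> Let $U$ be the last set constructed.
> 3. **Repair.** Collect $\lceil64KC/(\gamma^2\rho)\rceil$ examples from $U$, fit $g$ to them, and replace $\pi$ by $\pi_g$ on $U$.
>
> After the last epoch, play $\pi$.

### 3.1 A Filter from a Weak Explorer

Let $\mathcal B$ be a weak explorer of order $N$. To test a context $x$, we plant it among $N-1$ random contexts and watch $\mathcal B$. Its mistake budget lets it try suboptimal actions on only about one context in a hundred. Yet if $\pi$ is wrong at $x$, following $\pi$ there would cost about $N$ mistakes. Its behavior therefore separates clean contexts from hidden ones.

Set $\eta_0=1/(100N^2)$, $\rho=1/(100N)$ and $m=\lceil32\ln T\rceil$.

> **Algorithm 2 (Filter.Explorer).**
>
> Fit $g$ to $\lceil KC/(\eta_0^2\rho)\rceil$ examples. Use $m(N-1)$ further contexts to form $m$ pools of size $N-1$, and fix a random seed for each pool.
>
> To test $x$ against a pool, put $x$ in slot 1 and the pool in slots $2,\dots,N$. Simulate $\mathcal B$ for $N^2$ rounds, showing it the context in a uniformly random slot each round.
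>
> - If it plays $a$ on a context $x'$ in a slot $i\ge2$, give it a Bernoulli reward with mean $g(x',a)$.
> - If it plays $\pi(x)$ in slot 1, give it a Bernoulli reward with mean $v(x)$.
> - If it plays any other action in slot 1, stop and raise an alarm.
>
> Return the set $S$ of contexts that raise an alarm for at least half of the pools.

The simulation never needs the rewards of the other actions at $x$, which are the ones we cannot afford to learn.

### 3.2 A Filter from a Least-Squares Oracle

Krishnamurthy et al. (2017) and Foster et al. (2018) compute a confidence bound by adding one artificial example to the data. We add two. One asks that another action be better, and the other holds the value of the current action fixed.

Given $\eta\le\gamma/4$ and $\theta\ge0$, set $\eta_0=\eta/3$, $\rho=1/8$ and $n_0=\max\{1,\lceil56KC\theta\rceil\}$.

> **Algorithm 3 (Filter.LeastSquares).**
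>
> Let $R$ be the squared loss on the $n_0$ examples, and let $R_{\min}=\min_{f\in\mathcal F}R(f)$.
>
> Put $x$ in $S$ if, for some $b\ne\pi(x)$ and some $z\in\eta_0\mathbb Z\cap[0,1]$ with $z\ge v(x)+\gamma-2\eta_0$,
> $$\min_{f\in\mathcal F}\Big\{R(f)+\frac{C}{\eta_0^2}\Big[\big(f(x,\pi(x))-v(x)\big)^2+\big(f(x,b)-z\big)^2\Big]\Big\}\le R_{\min}+3C.$$

Each membership test takes $O(K/\eta)$ oracle calls, and $\mathcal F$ need not be convex.

## 4 Regret Guarantees

All proofs are in Appendix A.

### 4.1 A Trichotomy for Arbitrary Classes

**Theorem 1.** *For every class $\mathcal F$ and every margin $\gamma$, exactly one of the following holds:*

1. *$M_\gamma(T)=O(\log^5T)$.*
2. *$M_\gamma(T)\ge\sqrt T/200$ for all $T\ge2500$, and $M_\gamma(T)=O(\sqrt T\log T)$.*
3. *$M_\gamma(T)\ge T/8$ for all $T$.*

*The implied constants depend on $\mathcal F$, $\gamma$ and $K$.*

The theorem covers classes for which regression is impossible. One example is the class of all reward functions whose optimal policy belongs to a given policy class. Its proof therefore cannot use the audit step. We keep the plan of locating and repairing mistakes, but we plant whole candidate regions and feed the weak explorer real rewards. That procedure is not computationally efficient.

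All three cases occur. Multi-armed bandits are in the first, and the class of all predictors on an infinite domain is in the third. For the second, take $\mathcal X=\{1,2,\dots\}$ and $\gamma=1/2$, with
$$f_i(x,1)=\tfrac12,\qquad f_i(x,2)=\mathbf 1\{x=i\},\qquad i=0,1,2,\dots$$
Trying action 2 with probability $T^{-1/2}$ until it pays off gives at most $2\sqrt T$ expected mistakes. Theorem 4 below rules out the first case for this class. The threshold $\sqrt T/200$ is thus optimal up to its constant.

**Discussion.** The closest results concern more specific models. Hanneke & Yang (2015) show that the star number governs the gain from active learning, and Foster et al. (2021) prove the analogue for policy classes. Raman et al. (2024) obtain the rates $1$, $\sqrt T$ and $T$ for noiseless apple tasting with adversarial contexts. These proofs go through a combinatorial dimension suited to the model. Ours uses the minimax algorithm itself as a subroutine, which is why it needs no assumption on $\mathcal F$.

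### 4.2 Boosting-based Analysis

When regression is possible, the amplification is efficient.

**Theorem 2.** *Let $\mathcal B$ be a weak explorer of order $N$ for Bernoulli rewards with mean $f^\star$. Given a statistical oracle with constant $C$, Algorithm 1 with Filter.Explorer satisfies*
$$\mathbb E\,\mathrm{Mis}_T=O\big(K(N^5+N/\gamma^2)\,C\log^2T\big)$$
*on every instance with mean reward $f^\star$. It makes $O(\log^2T)$ oracle calls in total and $O(\log^3T)$ simulations of $\mathcal B$ per round. The implied constants are absolute.*

The algorithm needs no access to $\mathcal F$, and both subroutines are black boxes. Suppose, for example, that a polynomial-time algorithm makes at most $pT^{1/2-c}$ expected mistakes on all instances, for a fixed $c>0$. It is then a weak explorer of order $\max\{50,\lceil(100p)^{1/(2c)}\rceil\}$. With a polynomial-time statistical oracle, we obtain regret $\mathrm{poly}(p,K,1/\gamma)\,C\log^2T$ in polynomial time. So when $C$ is polylogarithmic in $T$, the best exponent attainable by *efficient* algorithms also cannot lie strictly between $0$ and $1/2$.

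**Discussion.** Concentrating the distribution on the current errors is the idea behind boosting by filtering (Schapire, 1990). There, labels reveal the errors. Here they do not, and the weak explorer takes their place. The nested sets $U_k$ resemble the uncertainty regions of Cohn et al. (1994). Hanneke (2012) converts passive learners into active ones, but uses explicit access to the concept class.

### 4.3 Disagreement-based Analysis

We now remove the need for a weak explorer. Standard disagreement coefficients count every plausible predictor that prefers another action. But if such a predictor also changes the reward of the action we already play, we will detect it without exploring. Only the remaining predictors should count. Fix $0<\eta\le\gamma/4$.

**Definition 3 (Silent deviation).** A predictor $f$ *deviates silently* at $x\in\mathcal X^\star$ if
$$|f(x,\pi^\star(x))-f^\star(x,\pi^\star(x))|\le\eta\qquad\text{and}\qquad\max_af(x,a)\ge f(x,\pi^\star(x))+\gamma/2.$$

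**Definition 4 (Silent disagreement coefficient).** Let
$$\mathcal F_P(\varepsilon)=\Big\{f\in\mathcal F:\mathbb E_{x\sim P}\sum_a\big(f(x,a)-f^\star(x,a)\big)^2\le\varepsilon\Big\}.$$
Taking the supremum over $\varepsilon>0$ and over distributions $P\ge D/2$ on $\mathcal X^\star$, define
$$\theta_\eta=\sup_{P,\,\varepsilon}\ \frac1\varepsilon\,P\big(x:\text{ some }f\in\mathcal F_P(\varepsilon)\text{ deviates silently at }x\big).$$

**Definition 5 (Silent star).** A *silent star* of size $s$ around $f^\star$ consists of contexts $x_1,\dots,x_s\in\mathcal X^\star$ and predictors $f_1,\dots,f_s\in\mathcal F$ such that each $f_i$ deviates silently at $x_i$, and
$$|f_i(x_j,a)-f^\star(x_j,a)|\le\eta\qquad\text{for all }j\ne i\text{ and all }a.$$
Let $\mathfrak s_\eta$ be the supremum of $s$ over all such stars and all centers $f^\star\in\mathcal F$.

**Theorem 3.** *For any class satisfying (1) and any $\theta\ge\theta_\eta$, Algorithm 1 with Filter.LeastSquares satisfies*
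$$\mathbb E\,\mathrm{Mis}_T=O\Big(K\theta\,C\log^2T+\big(K/\gamma^2+1/\eta^2\big)\,C\log T\Big).$$
*It makes $O((K/\eta)\log^2T)$ calls to the least-squares oracle per round. The implied constants are absolute.*

To compare with earlier conditions, recall the surprise bound $L_1$ of Foster et al. (2018). It is the least constant such that
$$\sup_{x,a}(f-f^\star)^2(x,a)\le L_1\,\mathbb E_{x\sim D,\,a\sim\mathrm{Unif}(\mathcal A)}(f-f^\star)^2(x,a)\qquad\text{for all }f\in\mathcal F.$$

**Proposition 1.** *We have $\theta_\eta\le4\mathfrak s_\eta/\eta^2$ and $\theta_\eta\le2L_1/(K\gamma^2)$. If, at each context, $\max_af(x,a)$ is the same for all $f\in\mathcal F$, then $\theta_\eta=0$.*

The last condition covers multiclass problems in which the correct label earns reward 1, however large their usual disagreement coefficient.

Consider also the bad instance in Proposition 1 of Foster et al. (2018). Each alternative predictor there raises the bad action on one context, but it lowers the good action to zero on that context as well. Hence $\theta_\eta=0$. For a constant margin, Theorem 3 gives regret $O(\log(|\mathcal F|T)\log T)$, whereas RegCB can make on the order of $|\mathcal F|$ mistakes.

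Our final result shows that bounded silent stars are also necessary.

**Theorem 4.** *Suppose that $K=2$, or that every $f\in\mathcal F$ has margin $\gamma$ at every context.*

*(a) If $M_{\gamma/2}(T)<\sqrt T/200$ for some $T\ge2500$, then $\mathfrak s_\eta<\infty$ for some $\eta>0$.*

*(b) If $\mathfrak s_\eta<\infty$ for some $\eta>0$ and $\mathcal F$ has finite pseudo-dimension, then Algorithm 1 with Filter.LeastSquares makes $O(\log^3T)$ expected mistakes, uniformly over instances.*

If all predictors have margin $\gamma$ everywhere, then $M_{\gamma/2}=M_\gamma$. For such classes of finite pseudo-dimension, the following are therefore equivalent:

- beating $\sqrt T/200$ at one horizon $T\ge2500$;
- having bounded silent stars at some tolerance;
- attaining polylogarithmic regret with a least-squares oracle.

**Discussion.** Alternatives that agree with the truth on the optimal action are central to the lower bounds of Graves & Lai (1997), and are related to the decoys of Slivkins et al. (2025). Definition 5 combines this idea with the star number. Where the conditions of Foster et al. (2021) apply, their AdaCB algorithm has advantages over ours. It adapts to an unknown margin and keeps a $\sqrt T$ guarantee when there is none. Algorithm 1 must be given its parameters, and we prove nothing about it without Assumption 2.

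## 5 Conclusion and Discussion

In the worst case over context distributions, exploration under a margin costs either polylogarithmic regret or at least order $\sqrt T$. A regression oracle is enough to turn a sufficient constant-factor improvement on the second rate into the first. Several questions remain.

- What are the exact rates within the first case of Theorem 1? We have not optimized the powers of $\log T$ or $N$.
- Is there a similar theorem without a margin, in which one counts the rounds that lose more than $\gamma$?
- Can a single oracle-efficient algorithm match Theorem 3 without knowing $\gamma$, $\eta$ or $\theta_\eta$?

## References

Cohn, D., Atlas, L., and Ladner, R. Improving generalization with active learning. *Machine Learning*, 1994.

David, O., Moran, S., and Yehudayoff, A. Supervised learning through the lens of compression. *NeurIPS*, 2016.

Foster, D. J., Agarwal, A., Dudík, M., Luo, H., and Schapire, R. E. Practical contextual bandits with regression oracles. *ICML*, 2018. arXiv:1803.01088.

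Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021. arXiv:2010.03104.

Freund, Y. and Schapire, R. E. Game theory, on-line prediction and boosting. *COLT*, 1996.

Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Hanneke, S. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 2012.

Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.

Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daumé III, H., and Langford, J. Active learning for cost-sensitive classification. *ICML*, 2017.

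Li, L., Chu, W., Langford, J., and Wang, X. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.

Raman, V., Subedi, U., Raman, A., and Tewari, A. Apple tasting: Combinatorial dimensions and minimax rates. *COLT*, 2024. arXiv:2310.19064.

Schapire, R. E. The strength of weak learnability. *Machine Learning*, 1990.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

Slivkins, A., Xu, Y., and Zuo, S. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

## A Proofs

### A.1 Common Tools

Each step of our algorithms uses fresh rounds. We analyze it as if it ran to completion, conditionally on the past and on the success of earlier steps. A step that needs more than $T$ samples is never completed, so guarantees on its output are needed only for sample sizes at most $T$.

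There are polylogarithmically many steps, and each fails with probability $O(T^{-2})$. Failures therefore add $O(1)$ expected mistakes.

If $\pi$ has error at most $\varepsilon$, collecting $n$ examples from $U$ takes $n/D(U)$ rounds in expectation. By Wald's identity, the expected number of mistakes during the collection is at most
$$n\big(1+\varepsilon/D(U)\big).\tag{2}$$

The following *planting experiment* underlies Theorems 1, 2 and 4. Fix a policy $\pi$, let $W=\{x:\pi(x)\ne\pi^\star(x)\}$, and let $Q_1,\dots,Q_N$ be distributions on $\mathcal X^\star$. Run a weak explorer of order $N$ for $N^2$ rounds, under the reward law for which it is weak. In round $t$, draw a slot $I_t$ uniformly from $\{1,\dots,N\}$ and show the explorer only a context $x_t\sim Q_{I_t}$. Say that slot $i$ is *probed* if $I_t=i$ and $a_t\ne\pi(x_t)$ for some $t$.

**Lemma 1.**

*(a) If $Q_1,\dots,Q_N$ are themselves drawn i.i.d., then slot 1 is probed with probability at most $0.01+N\,\mathbb E\,Q_1(W)$.*

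*(b) For any fixed $Q_1,\dots,Q_N$, a slot $i$ with $Q_i(W)\ge1/2$ is probed with probability at least $0.9$.*

**Proof.** Given the $Q_i$, the contexts are i.i.d. from $\frac1N\sum_iQ_i$. So the explorer makes at most $N/100$ mistakes in expectation.

(a) In any round with $a_t\ne\pi(x_t)$, either the explorer makes a mistake or $x_t\in W$. The expected number of probed slots is thus at most $N/100+N^2\,\mathbb E\,Q_1(W)$. By symmetry, dividing by $N$ gives the claim.

(b) The number $Y$ of rounds with $I_t=i$ and $x_t\in W$ is binomial with mean at least $N/2$. A Chernoff bound gives $\Pr(Y<N/4)\le e^{-N/16}<0.05$. If slot $i$ is not probed, all $Y$ of these rounds are mistakes. By Markov's inequality, the explorer makes $N/4$ or more mistakes with probability at most $0.04$. ∎

### A.2 Proofs from Section 4.1

Suppose that the third case of Theorem 1 fails. Then for some $T_1$, an algorithm $\mathcal B_1$ makes at most $T_1/8$ expected mistakes in $T_1$ rounds on every instance. In this subsection, $O(\cdot)$ hides dependence on $K$, $\gamma$, $T_1$ and $N$. Put
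$$k=\lceil8\ln T\rceil+1,\qquad\ell=kT_1\big(1+\ln(2KT)\big)+2\ln T=O(\log^2T).$$

The first lemma follows the classical route from weak learning to sample compression (Littlestone & Warmuth, 1986; Freund & Schapire, 1996; David et al., 2016).

**Lemma 2.** *Let $P$ be a distribution on $\mathcal X^\star$ and let $\varepsilon\in(0,1]$. From $n=\lceil\ell/\varepsilon\rceil$ contexts drawn from $P$, one can build a list of at most $e^\ell/T^2$ policies. With probability at least $1-T^{-2}$, the list contains a policy $\pi^\circ$ with $P(\pi^\circ\ne\pi^\star)\le\varepsilon$.*

**Proof.** Consider histories $h$ made of fewer than $T_1$ triples, each consisting of a sample index, an action and a binary reward. There are at most $(2nK)^{T_1}$ of them. Let $\phi_h(x)$ be the action that $\mathcal B_1$ is most likely to play at $x$ after history $h$. The list consists of the plurality votes of $\phi_{h_1},\dots,\phi_{h_k}$ over all $k$-tuples of histories. Its size is at most $(2KT)^{kT_1}\le e^\ell/T^2$.

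We claim that some member agrees with $\pi^\star$ on the whole sample. Take any distribution $Q$ on the sample, and run $\mathcal B_1$ with contexts from $Q$ and Bernoulli rewards with mean $f^\star$. After some history $h$, its probability of a mistake is at most $1/8$. Wherever $\phi_h(x)\ne\pi^\star(x)$, it errs with probability at least $1/2$. Hence $Q(\phi_h\ne\pi^\star)\le1/4$.

By the minimax theorem, there is a distribution over histories under which $\phi_h$ is wrong with probability at most $1/4$ at each sample point. By Hoeffding's inequality, the plurality of $k$ independent draws is wrong at a given point with probability at most $e^{-k/8}<1/n$. A union bound proves the claim.

For a fixed $k$-tuple of histories, the resulting policy depends on at most $kT_1$ sample points. The probability that it has $P$-error above $\varepsilon$ and yet is correct on all the other points is at most $e^{-\varepsilon(n-kT_1)}$. Summing over tuples gives at most $(2KT)^{kT_1}e^{kT_1-\ell}=T^{-2}$. ∎

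**Lemma 3.** *From $O(\ell/\varepsilon)$ examples with $x\sim P$ and uniform actions, one can find a policy $\hat\pi$ such that $P(\hat\pi\ne\pi^\star)\le\varepsilon$ with probability $1-O(T^{-2})$.*

**Proof.** Apply Lemma 2 with accuracy $\gamma\varepsilon/4$. On $n=\lceil64K\ell/(\gamma^2\varepsilon)\rceil$ fresh examples, let $\hat\pi$ be the member $\sigma$ of the list that maximizes the average of $r(a)\mathbf 1\{a=\sigma(x)\}$.

For each $\sigma$, put
$$Z_\sigma=Kr(a)\big(\mathbf 1\{a=\pi^\star(x)\}-\mathbf 1\{a=\sigma(x)\}\big).$$
Its mean $\Delta_\sigma$ lies between $\gamma P(\sigma\ne\pi^\star)$ and $P(\sigma\ne\pi^\star)$. Also $|Z_\sigma|\le K$ and $\mathbb EZ_\sigma^2\le2K\Delta_\sigma/\gamma$. By Bernstein's inequality and a union bound, with probability at least $1-2T^{-2}$ all the sample means satisfy
$$|\hat\Delta_\sigma-\Delta_\sigma|\le\frac{\Delta_\sigma}2+\frac{4K\ell}{\gamma n}\le\frac{\Delta_\sigma}2+\frac{\gamma\varepsilon}{16}.$$
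Since $\hat\pi$ minimizes $\hat\Delta_\sigma$, we get $\Delta_{\hat\pi}\le3\Delta_{\pi^\circ}+\gamma\varepsilon/4\le\gamma\varepsilon$. Dividing by $\gamma$ finishes the proof. ∎

The next lemma is the main step.

**Lemma 4.** *Let $\mathcal B$ be a weak explorer of order $N$ for the true reward law. Given a policy $\pi$ with error at most $\varepsilon$, one can find a policy with error at most $\varepsilon/2$. The procedure fails with probability $O(\ell/T^2)$, and makes $O(\ell^2)$ expected mistakes up to its end or first failure.*

**Proof.** Let $W=\{\pi\ne\pi^\star\}$. We play $\pi$ except when collecting examples with uniform actions.

Apply Lemma 2 to $D$ with accuracy $\varepsilon/100$, obtaining a list $\Pi$ that contains $\pi^\circ$. We will shrink $\Pi$ and grow a set $U$, starting from $U=\{\xi\le\varepsilon\}$. For $\sigma\in\Pi$ and the current $U$, write
$$E_\sigma=\{x:\sigma(x)\ne\pi(x)\}\setminus U,\qquad Q_\sigma=D(\cdot\mid E_\sigma).$$
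The sets $E_{\pi^\circ}$ and $W\setminus U$ differ only where $\pi^\circ\ne\pi^\star$. Therefore
$$D\big(E_{\pi^\circ}\,\triangle\,(W\setminus U)\big)\le\varepsilon/100\qquad\text{and}\qquad D(E_{\pi^\circ})\le1.01\,\varepsilon.\tag{3}$$

To *prune* the list, observe $O(\ell/\varepsilon)$ fresh contexts, and keep $\sigma$ only if the empirical mass of $E_\sigma$ lies in $[\varepsilon/16,2\varepsilon]$. By Chernoff and union bounds, with probability $1-O(T^{-2})$:

- every survivor has $D(E_\sigma)\in[\varepsilon/32,4\varepsilon]$;
- every $\sigma$ with $D(E_\sigma)\in[\varepsilon/8,1.01\varepsilon]$ survives.

Prune once. Put $\Lambda=6400N$, and repeat the following while $\Pi$ is nonempty.

1. Add to $U$ every context that lies in $E_\sigma$ for at least $|\Pi|/\Lambda$ members $\sigma$. By Markov's inequality, this adds mass at most $4\Lambda\varepsilon$.
2. Prune with the new $U$, obtaining $\Pi'$. If $|\Pi'|\le|\Pi|/2$, set $\Pi=\Pi'$ and start the next iteration.
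3. Otherwise, for $\sigma\in\Pi'$, consider the planting experiment with $Q_\sigma$ in slot 1 and $Q_{\sigma_i}$ in slot $i\ge2$, where $\sigma_2,\dots,\sigma_N$ are i.i.d. uniform on $\Pi'$. Let $\alpha(\sigma)$ be the probability that slot 1 is probed. Estimate every $\alpha(\sigma)$ with error less than $1/4$, as described below. Let the new $\Pi$ consist of the members of $\Pi'$ whose estimate is at least $1/2$.

*Each iteration halves the list.* Only step 3 needs checking. At that point, each context lies in $E_\sigma$ for at most a $2/\Lambda$ fraction of $\sigma\in\Pi'$. So for uniform $\sigma\in\Pi'$,
$$\mathbb E\,Q_\sigma(W)\le\frac{32}\varepsilon\,\mathbb E\,D(W\cap E_\sigma)\le\frac{32}\varepsilon\cdot\frac{2\varepsilon}\Lambda=\frac1{100N}.$$
By Lemma 1(a), the average of $\alpha(\sigma)$ over $\Pi'$ is at most $0.02$. Thus at most $8\%$ of its members have $\alpha(\sigma)>1/4$, and all the others are removed. The loop ends within $2\ell$ iterations, and the final set satisfies
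$$\varepsilon\le D(U)\le9\Lambda\ell\varepsilon.$$

*The final set contains most of $W$.* Suppose that $\pi^\circ\in\Pi'$ in step 3. Then $D(E_{\pi^\circ})\ge\varepsilon/32$, so (3) gives $Q_{\pi^\circ}(W)\ge1-32/100$. By Lemma 1(b), $\alpha(\pi^\circ)\ge0.9$, and step 3 keeps $\pi^\circ$.

Since the list ends up empty, $\pi^\circ$ must have been removed by pruning. At that time $D(E_{\pi^\circ})<\varepsilon/8$. By (3), and because $U$ only grows, the final set has $D(W\setminus U)\le\varepsilon/4$.

*Estimating all the $\alpha(\sigma)$.* The list is too long to run separate experiments, so we emulate them from shared data. Let $m=\lceil32\ell\rceil$ and $J=\lceil K\ln(10N^2)\rceil$.

For each of $m$ repetitions, draw $\sigma_2,\dots,\sigma_N$ and the slot sequence $I_1,\dots,I_{N^2}$. For every $t$ with $I_t\ne1$, collect $J$ examples from $E_{\sigma_{I_t}}$. Then play $\pi$ for $O(\ell/\varepsilon)$ rounds. With probability $1-O(T^{-2})$, every $E_\sigma$ with $\sigma\in\Pi'$ receives at least $mN^2$ of these rounds. Split the first $mN^2$ of them evenly among the repetitions.

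For a given $\sigma$ and repetition, emulate round $t$ as follows.

- If $I_t=1$, show $\mathcal B$ the next stored context from $E_\sigma$. If it plays $\pi(x)$, return the stored reward. Otherwise record a probe and stop.
- If $I_t\ne1$, use the replay method of Li et al. (2011). For each of the $J$ stored examples in turn, draw the action that $\mathcal B$ would play on its context given the emulated history. Append to the history the first example whose stored action matches. If none matches, stop without recording a probe.

Each stored action matches with probability $1/K$, whatever the context. So the first match has exactly the law of a real round. The emulation can therefore be coupled with the planting experiment except with probability $N^2(1-1/K)^J\le0.1$.

For fixed $\sigma$, the repetitions are independent. By Hoeffding's inequality, the frequency of probes is within $1/8$ of its mean except with probability $2e^{-\ell}$. After a union bound, all estimates have error at most $0.1+1/8<1/4$ with probability $1-O(T^{-2})$.

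*Repair and cost.* Apply Lemma 3 to $D(\cdot\mid U)$ with accuracy $1/(36\Lambda\ell)$, and replace $\pi$ on $U$ by the result. The new error is at most $\varepsilon/4+\varepsilon/4$.

A block of $O(\ell/\varepsilon)$ rounds of $\pi$ costs $O(\ell)$ expected mistakes. By (2), each collected example costs at most $33$. Building the list costs $O(\ell)$, each of the $O(\ell)$ iterations costs $O(\ell)$, and the repair costs $O(\ell^2)$. ∎

**Proof of Theorem 1.** The three cases are mutually exclusive. Suppose that the third fails. Explore uniformly, apply Lemma 3 with $\varepsilon=\ln T/\sqrt T$, and then play the resulting policy. This gives
$$M_\gamma(T)=O(\ell/\varepsilon+\varepsilon T)=O(\sqrt T\log T).$$

If the second case also fails, then $M_\gamma(T_0)<\sqrt{T_0}/200$ for some $T_0\ge2500$. Let $N=\lfloor\sqrt{T_0}\rfloor\ge50$. Since $M_\gamma$ is nondecreasing, $M_\gamma(N^2)<N/100$. So a single algorithm is a weak explorer of order $N$ for every reward law with mean in $\mathcal F$.

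Apply Lemma 4 with $\varepsilon=1,\frac12,\dots$ until the error bound is at most $1/T$, and then play the final policy. The expected number of mistakes is $O(\ell^2\log T)=O(\log^5T)$. ∎

### A.3 Proofs from Section 4.2

**Lemma 5.** *With any filter with parameters $(\eta_0,\rho,n_0)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Mis}_T=O\Big(n_0\log^2T+\Big(\frac1{\eta_0^2}+\frac K{\gamma^2\rho}\Big)C\log T\Big).$$

**Proof.** We show by induction that $\pi$ has error at most $\varepsilon$ at the start of the epoch with parameter $\varepsilon$. This is trivial for $\varepsilon=1$.

*Audit.* By the oracle guarantee and Markov's inequality, the contexts that are not audited have mass at most $\varepsilon/8$. Hence those that are not clean have mass at most $2\varepsilon$.

*Locate.* We claim that $\{\xi\le2^{-k}\}\subseteq U_k$ and $D(U_k)\le2^{1-k}$. This holds for $k=0$. Suppose that it holds at a level $k$ that is executed, and let $P=D(\cdot\mid U_k)$. Tags are independent of contexts, so $P\ge D/2$ on untagged contexts. Moreover, $P(\text{not clean})\le2\varepsilon2^k\le\rho$. The filter guarantee applies and gives
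$$D(U_{k+1})\le\tfrac14\cdot2^{1-k}+2^{-k-1}=2^{-k},$$
which proves the claim.

By the stopping rule, $D(U)\le4\varepsilon/\rho$, and every $U_k$, including the last, has mass at least $\varepsilon$. There are at most $\log_2T$ levels. So the hidden contexts outside $U$ have mass at most $T^{-2}\log_2T\le\varepsilon/8$.

*Repair.* If $\pi_g(x)\ne\pi^\star(x)$, then $|g(x,a)-f^\star(x,a)|\ge\gamma/2$ for some $a$. By the oracle guarantee and Markov's inequality, this has probability at most $\rho/16$ under $D(\cdot\mid U)$. The new error is therefore at most
$$\frac\varepsilon8+\frac\varepsilon8+\frac{4\varepsilon}\rho\cdot\frac\rho{16}=\frac\varepsilon2.$$

*Cost.* The audit costs $O(C/\eta_0^2)$ expected mistakes. By (2), each collected example costs at most $2$. There are at most $1+\log_2T$ epochs, after which the error is at most $1/T$. Summing these costs proves the lemma. ∎

**Proof of Theorem 2.** We verify that Algorithm 2 is a filter. With probability at least $1-T^{-2}$, the oracle guarantee and Markov's inequality give
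$$P\big(\max_a|g(x,a)-f^\star(x,a)|>\eta_0\big)\le\rho.$$
Condition on such a $g$. Let $\alpha(x)$ be the probability of an alarm at $x$ for one random pool and seed. Let $\alpha^\star(x)$ be the same probability when all simulated rewards are Bernoulli with mean $f^\star$. Then $\alpha^\star(x)$ is the probability that slot 1 is probed in the planting experiment with point masses.

Suppose that $x$ is audited. With probability at least $1-N\rho=0.99$, the predictor $g$ is $\eta_0$-accurate on the whole pool. In that case, every reward drawn before an alarm has mean within $\eta_0$ of the true mean. The two simulations can then be coupled except with probability $N^2\eta_0=0.01$. Thus $|\alpha(x)-\alpha^\star(x)|\le0.02$.

If $x$ is hidden, Lemma 1(b) now gives $\alpha(x)\ge0.88$. Also $P(\pi\ne\pi^\star)\le\rho$, so Lemma 1(a) gives $\mathbb E_P\,\alpha^\star\le0.02$. It follows that $\mathbb E_P\,\alpha\le0.04+\rho\le0.05$, and hence $P(\alpha>1/4)\le0.2$.

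Call $x$ *misjudged* if it is hidden and outside $S$, or if it has $\alpha(x)\le1/4$ and is inside $S$. By Hoeffding's inequality, each $x$ is misjudged with probability at most $e^{-m/8}\le T^{-4}$. By Fubini's theorem and Markov's inequality, the misjudged contexts have $P$-mass at most $T^{-2}$, except with probability $T^{-2}$. On this event,
$$P(S)\le0.2+T^{-2}\le\tfrac14\qquad\text{and}\qquad P(\text{hidden}\setminus S)\le T^{-2}.$$

So Algorithm 2 is a filter with $n_0=O(KN^5C)$, and Lemma 5 gives the mistake bound. There are $O(\log^2T)$ filters in total, each using one oracle call. To choose an action, we evaluate the successive policies and sets at the current context in the order of their construction. This tests each filter at most once, at a cost of $m$ simulations. ∎

### A.4 Proofs from Section 4.3

**Proof of Theorem 3.** We verify that Algorithm 3 is a filter. Condition on (1) for its $n_0$ examples. The left side of (1) is nonnegative, so $R(f^\star)\le R_{\min}+C/2$.

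Let $x$ be hidden. Take $b=\pi^\star(x)$ and a grid point $z$ within $\eta_0$ of $f^\star(x,b)$. Then
$$z\ge f^\star(x,\pi(x))+\gamma-\eta_0\ge v(x)+\gamma-2\eta_0.$$
The objective at $f^\star$ is at most $R_{\min}+C/2+2C$, so $x\in S$.

Now let $x\in S$ be clean, and let $f$, $b$ and $z$ witness its membership. Since $R(f)\le R(f^\star)+3C$, inequality (1) gives $f\in\mathcal F_P(7KC/n_0)$. Since $R(f)\ge R_{\min}$, both artificial examples are fitted to within $\sqrt3\,\eta_0\le2\eta_0$. Therefore
$$|f(x,\pi^\star(x))-f^\star(x,\pi^\star(x))|\le3\eta_0=\eta,\qquad f(x,b)-f(x,\pi^\star(x))\ge\gamma-6\eta_0\ge\gamma/2.$$
So $f$ deviates silently at $x$. By Definition 4,
$$P(S)\le\rho+7KC\theta_\eta/n_0\le\tfrac14.$$
Lemma 5 gives the mistake bound. Each round tests $O(\log^2T)$ filters, with $O(K/\eta)$ calls each. ∎

**Proof of Proposition 1.** Fix $P$ and $\varepsilon$. Let $A$ be the set of contexts in Definition 4, and suppose that $q=P(A)>0$. For each $x\in A$, choose $f_x\in\mathcal F_P(\varepsilon)$ that deviates silently at $x$.

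For the first bound we may assume $s=\mathfrak s_\eta<\infty$, and $s\ge1$ because $A$ is nonempty. Draw $2s$ points independently from $P(\cdot\mid A)$. Say that $(i,j)$, with $i\ne j$, is a *conflict* if $|f_{x_i}(x_j,a)-f^\star(x_j,a)|>\eta$ for some $a$. By Markov's inequality, each pair is a conflict with probability at most $\varepsilon/(q\eta^2)$. Deleting one index from every conflict leaves a silent star. Taking expectations,
$$s\ge2s-\frac{4s^2\varepsilon}{q\eta^2},$$
which rearranges to $q/\varepsilon\le4s/\eta^2$.

For the second bound, let $x\in A$ and $b=\pi_{f_x}(x)$. Then $b\ne\pi^\star(x)$, and
$$f_x(x,b)-f^\star(x,b)\ge\gamma/2-\eta+\gamma\ge\gamma.$$
Since $D\le2P$, the surprise bound gives $\gamma^2\le2L_1\varepsilon/K$. Hence $q/\varepsilon\le1/\varepsilon\le2L_1/(K\gamma^2)$.

Finally, a silent deviation satisfies $\max_af(x,a)\ge\max_af^\star(x,a)+\gamma/4$. None exists if all predictors have the same maximum. ∎

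**Proof of Theorem 4.** (a) As in the proof of Theorem 1, for some $N\ge50$ one algorithm is a weak explorer of order $N$ on all instances with margin $\gamma/2$. Let $\eta=\min\{\gamma/4,1/(2N^2)\}$, and suppose that there is a silent star of size $N$ around some $f^\star$.

Every $f_i$ has margin $\gamma/2$ on $x_1,\dots,x_N$. This is immediate if all predictors have margin $\gamma$ everywhere. If $K=2$, it holds at $x_i$ by Definition 3, and at the other points because $\gamma-2\eta\ge\gamma/2$.

Run the planting experiment with $Q_j$ the point mass at $x_j$, with $\pi=\pi_{f^\star}$, and with Bernoulli rewards. Under $f^\star$, every probe is a mistake, so some slot $i$ is probed with probability at most $0.01$. Under $f_i$, the action $\pi(x_i)$ is suboptimal, so by Lemma 1(b) slot $i$ is probed with probability at least $0.9$.

Until slot $i$ is probed, every observed reward has means within $\eta$ of each other under $f^\star$ and $f_i$. By coupling, the two probabilities differ by at most $N^2\eta\le1/2$. This is a contradiction, so $\mathfrak s_\eta<N$.

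(b) Apply Theorem 3 with $\theta=4\mathfrak s_\eta/\eta^2$, which is allowed by Proposition 1, and with $C=O(d\log T)$. ∎
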